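# Exponential mixing times for (t+2)-colourings of bounded degree graphs of treewidth t ≥ 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Lucier, Molloy and Peres proved that the Glauber dynamics for 3-colourings mixes in polynomial time on bounded degree trees. On graphs of treewidth $t$, the corresponding number of colours, which guarantees ergodicity, is $t+2$. We show that for every fixed $t\ge2$ the polynomial bound fails with $t+2$ colours. The chain is polynomial on the $t$-th power of a path. It becomes exponentially slow, while remaining ergodic, if one edge in the middle is moved, or if one leaf of fixed colour is attached to an end. For 4-colourings of a uniformly random triangulation of an $n$-gon, the mixing time is $\exp(n^{1/2+o(1)})$ with high probability. Our proofs draw a colouring in an infinite regular tree and locate a point that single-site moves almost never displace.

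## 1 Introduction

The Glauber dynamics samples proper $k$-colourings of a graph by recolouring one random vertex at a time. It is the simplest local algorithm for this task, and a standard model for the relaxation of the antiferromagnetic Potts model. On graphs of maximum degree $\Delta$ it is ergodic when $k\ge\Delta+2$, and a recent preprint of Mizgerd [15] proves Jerrum's conjecture that it then mixes in polynomial time. For bounded treewidth and degree this was known earlier [7, 10].

On trees far fewer colours suffice. Berger et al. [1] proved polynomial mixing on complete trees for constant $\Delta$ and $k\ge3$. Lucier, Molloy and Peres [13] obtained the bound $n^{O(1+\Delta/(k\log\Delta))}$ on every tree. For $k\ge4$ they also showed that the mixing time stays polynomial, for constant $k$ and $\Delta$, when up to $k-2$ leaves have fixed colours. Lower bounds for complete trees [8, 16] show that their exponent has the right order.

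Three is the least number of colours for which the chain is ergodic on trees. For graphs of treewidth $t$ the corresponding number is $t+2$, and with that many colours any two colourings are $O(n^2)$ moves apart [2]. So one might expect the theorem of [13] to extend to bounded degree graphs of treewidth $t$ for all $k\ge t+2$. There are many examples of slow mixing, such as those of Łuczak and Vigoda [14]. But we know of none in the literature where the chain on colourings is ergodic and both the degree and the treewidth are bounded.

Our main result is that the extension fails for every $t\ge2$, already on interval graphs. Let $P_n^t$ be the graph on $\{1,\dots,n\}$ in which $i$ and $j$ are adjacent when $0<|i-j|\le t$. For $1\le m\le n-t-1$, form the *bent strip* $B^t_{n,m}$ by replacing the edge $\{m+1,m+t+1\}$ with $\{m,m+t+1\}$. It is an interval graph of pathwidth $t$ and maximum degree at most $2t+1$. We write $\tau$ for the relaxation time, which is within a factor $O(n)$ of the mixing time.

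**Theorem 1.1.** *Fix $t\ge2$ and let $k=t+2$. There are constants $\lambda>1$ and $c,C>0$ such that $\tau(P^t_n)\le Cn^3$ and*
$$\frac{c\,\lambda^{L}}{n}\ \le\ \tau(B^t_{n,m})\ \le\ Cn^3(4k)^{L},\qquad\text{where } L=\min\{m,\ n-t-m\}.$$
*For $k=4$ we may take $\lambda=1.007$.*

Thus mixing is polynomial exactly when the moved edge is within $O(\log n)$ of an end. If it is in the middle, the mixing time is $e^{\Theta(n)}$. For $k=4$ this example is a triangulated polygon with one vertex of degree 5 and all other degrees at most 4.

Here is the reason for the slowdown. A 3-colouring of a tree lifts to a height function with values in $\mathbb Z$. With $t+2$ colours, the line $\mathbb Z$ is replaced by the $(t+1)$-regular tree, and a random colouring of a strip becomes a random walk in that tree. The geodesic between the two ends of the walk typically has linear length, and a move can alter it only at its ends. On $P^t_n$ the chain mixes by feeding a new geodesic in at one end and the old one out at the other. On the bent strip, the two halves of the walk prefer different turns, so the geodesic has a recognisable point where its statistics change. To erase that point, one half of the strip must produce a very atypical word.

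The same approach shows that the theorem of [13] on fixed leaves does not extend either.

**Theorem 1.2.** *Fix $t\ge2$ and let $k=t+2$. Attach a leaf to vertex 1 of $P^t_n$ and fix its colour. The Glauber dynamics is ergodic, and its mixing time is $e^{\Omega(n)}$.*

Slow mixing also occurs whenever the graph has three long branches. Define
$$\operatorname{br}(G)=\max_{v_1,v_2,v_3}\ \min_{\{i,j,l\}=\{1,2,3\}}\ \tfrac12\big(\operatorname{dist}(v_i,v_j)+\operatorname{dist}(v_i,v_l)-\operatorname{dist}(v_j,v_l)\big).$$
The *$t$-trees* are the edge-maximal graphs of treewidth $t$.

**Theorem 1.3.** *Fix $t\ge2$ and let $k=t+2$. There is a constant $C$ such that every $n$-vertex $t$-tree $G$ of maximum degree $\Delta$ satisfies*
$$\frac{1.02^{\operatorname{br}(G)}}{7n^2}\ \le\ \tau(G)\ \le\ \exp\big(C\Delta^2\operatorname{diam}(G)\big).$$

**Corollary 1.4.** *With probability tending to 1, the Glauber dynamics for 4-colourings of a uniformly random triangulation of a convex $n$-gon has mixing time $\exp(n^{1/2+o(1)})$.*

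Several of our ideas have earlier sources. Height functions were used to analyse 3-colourings of a path by Dyer, Goldberg and Jerrum [6], and our bound for $P^t_n$ adapts their canonical paths for homomorphisms from a path. Wrochna [18] uses homotopy invariants to study recolouring. The closest lower bound is due to Han, Chen and Lake [9] (see also [17]). They encode the pair-flip spin chain as a walk on a regular tree and prove an exponential bottleneck when only one end of the chain is open. They note that opening both ends restores polynomial time. Theorem 1.2 is analogous to their one-ended setting, and the mechanism behind Theorem 1.3 is the one de Gennes [4] proposed for star polymers. We have not seen the change-point argument of Theorem 1.1, where both ends are free, used before.

Section 2 collects notation, and Section 3 introduces drawings and anchors. We prove Theorem 1.1 in Section 4, and Theorem 1.3 and its corollary in Section 5. Appendix A proves Theorem 1.2, and Appendix B proves two lemmas used for the upper bounds.

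**Remark 1.5.** All of our results concern exactly $t+2$ colours. We make no claim about $k\ge t+3$.

## 2 Preliminaries

Throughout, $t\ge2$ and $k=t+2$. Constants may depend on $t$.

### 2.1 Glauber dynamics

Let $\Omega$ be the set of proper $k$-colourings and $\pi$ the uniform measure on $\Omega$. A *move* changes the colour of one vertex and keeps the colouring proper. As in [13], we use the continuous-time chain in which every available move occurs at rate $1/k$.

The chain is ergodic if the vertices can be ordered so that each has at most $k-2$ earlier neighbours. This is standard. By induction, take a sequence of moves for the graph without its last vertex $v$. Before each move that conflicts with $v$, give $v$ a colour different from those of its neighbours and from the incoming colour. Finally, give $v$ its target colour. The argument also applies if the first vertex has a fixed colour.

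### 2.2 Mixing time

For $f:\Omega\to\mathbb R$, put
$$\mathcal E_v(f)=\frac1{2k}\sum_{\sigma\to\sigma'}\pi(\sigma)\big(f(\sigma)-f(\sigma')\big)^2,\qquad \mathcal E(f)=\sum_v\mathcal E_v(f),$$
where the first sum is over moves at $v$. The relaxation time is $\tau=\max_f\operatorname{Var}(f)/\mathcal E(f)$, over non-constant $f$. The mixing time $\mathcal M$ satisfies $\tau\ln2\le\mathcal M\le\tau\ln(4|\Omega|)$ [12], so it is enough to bound $\tau$.

We use the canonical paths bound in the following form [12]. Suppose every ordered pair of colourings is joined by a sequence of at most $\ell$ moves, and no move is used more than $U$ times in total. Then
$$\tau\le k\ell U/|\Omega|.\tag{1}$$

### 2.3 Colourings of $t$-trees

A $t$-tree is built from a $(t+1)$-clique by repeatedly adding a vertex joined to an existing $t$-clique. The initial clique, and the $(t+1)$-clique created by each new vertex, are called *cells*. Join each new cell to one earlier cell containing its $t$ old vertices. This gives the *cell tree* $\mathcal T$, which is a tree decomposition: every edge lies in a cell, and the cells containing any given vertex form a subtree. Since every vertex lies in a cell, at most one move is available at each vertex.

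Give the vertices of the initial cell the *types* $0,\dots,t$. Give each new vertex the type absent from its earlier neighbours. Then every cell has one vertex of each type. Adjacent cells differ in a single type, which we call the *label* of that edge of $\mathcal T$.

A *frame* is a bijection from the *slots* $\{0,\dots,t,*\}$ to the colours. A colouring $\sigma$ gives each cell $F$ a frame $\sigma_F$. Slot $i$ holds the colour of the vertex of type $i$, and slot $*$ holds the *missing colour*, the one that does not appear on $F$. Write $\phi\cdot s_i$ for the frame $\phi$ with slots $i$ and $*$ exchanged. If $e=FF'$ has label $i$, then
$$\sigma_{F'}=\sigma_F\cdot s_i^{\beta_e}$$
for a unique *bit* $\beta_e\in\{0,1\}$.

**Claim 2.1.** *Fix a cell $R$. The map $\sigma\mapsto(\sigma_R,(\beta_e)_e)$ is a bijection from $\Omega$ to the set of all choices of a frame and one bit per edge of $\mathcal T$. So under $\pi$ the bits are independent and fair, and independent of $\sigma_R$.*

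*Proof.* The frame at $R$ and the bits determine a frame at every cell, and adjacent frames agree on their common vertices. Since $\mathcal T$ is a tree decomposition, these frames define a proper colouring. ∎

## 3 Drawings and Anchors

Let $W=\langle s_0,\dots,s_t\mid s_i^2=1\rangle$. Its elements, which we call *points*, are the reduced words: those with no two consecutive letters equal. Joining $z$ to each $zs_i$ makes $W$ a $(t+1)$-regular tree. We write $[a,b]$ for the geodesic from $a$ to $b$, and $|g|$ for the length of $g$. The rule $\phi\mapsto\phi\cdot s_i$ defines a right action of $W$ on frames.

A *drawing* of a colouring $\sigma$ assigns a position $w(F)\in W$ to every cell and a frame $\phi_z$ to every point $z\in W$, so that:

1. $\phi_{zs_i}=\phi_z\cdot s_i$ for all $z$ and $i$;
2. $\phi_{w(F)}=\sigma_F$ for every cell $F$;
3. $w(F')\in\{w(F),w(F)s_i\}$ whenever $FF'$ has label $i$.

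Choosing the position of one cell determines all the frames $\phi_z$, and forces $w(F')=w(F)s_i^{\beta_{FF'}}$. So a drawing exists and is unique up to left translation by $W$.

**Lemma 3.1.** *Let $\sigma\to\sigma'$ be a move at a vertex $v$ of type $i$, and take a drawing of $\sigma$. All cells containing $v$ have the same position $z$. Shifting them to $zs_i$, and leaving all other positions and all the frames $\phi$ unchanged, gives a drawing of $\sigma'$.*

*Proof.* The colour $\sigma'(v)$ is the missing colour, under $\sigma$, of every cell containing $v$. A bit equal to 1 changes the missing colour. So all bits within the subtree of cells containing $v$ are 0, and these cells share a position $z$.

Under $\sigma'$ each of them has frame $\phi_z\cdot s_i=\phi_{zs_i}$, and the frames of the other cells are unchanged. This gives condition 2. An edge of $\mathcal T$ leaving the subtree has label $i$, so its outer cell lies at $z$ or $zs_i$. Hence condition 3 still holds. ∎

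An *anchor rule* selects a point of $W$ from each drawing, in a way that commutes with translations. The missing colour $\phi_a(*)$ at the anchor $a$ then depends only on $\sigma$. Call $\sigma$ *stable* if no move from $\sigma$, carried out as in Lemma 3.1, changes the anchor.

**Proposition 3.2.** *Suppose a random colouring is unstable with probability at most $\varepsilon$, and a given colour is the missing colour at the anchor with probability $p$. Then*
$$\tau\ge\frac{2k\,p(1-p)}{n\varepsilon}.$$
*This also holds if one colour is forbidden at one vertex. If nothing is forbidden and the rule depends only on the positions, then $\tau\ge1/(n\varepsilon)$.*

*Proof.* Let $f$ indicate that the given colour is missing at the anchor. Then $\operatorname{Var}(f)=p(1-p)$. A move that changes $f$ must start at an unstable colouring, and each colouring has at most $n$ moves. So $\mathcal E(f)\le n\varepsilon/(2k)$.

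For the last statement, permuting the colours leaves the positions unchanged, so $p=1/k$. ∎

## 4 A Lower Bound for Bent Strips

We now turn to Theorem 1.1. A sequence of labels *follows* a cyclic order of the types if each label is the successor of the previous one. The labels along $P^t_n$ follow a single cyclic order. Moving an edge changes that order partway along, and the next lemma shows that this is enough for slow mixing.

**Lemma 4.1.** *Let $C_1\ne C_2$ be cyclic orders of the types. There are $\lambda>1$ and $c>0$ with the following property. Suppose the cell tree of $G$ is a path from $F^-$ through $F^0$ to $F^+$. Suppose its labels follow $C_1$ from $F^-$ to $F^0$ and follow $C_2$ from $F^0$ to $F^+$, and each part has at least $N$ edges. Then $\tau(G)\ge c\lambda^N/n$. For $t=2$ we may take $\lambda=1.007$.*

We prove this in Section 4.1. The upper bounds rest on two further lemmas, proved in Appendix B.

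**Lemma 4.2.** $\tau(P^t_n)=O(n^3)$.

**Lemma 4.3.** *Let $G$ be obtained from a $t$-tree $G'$ by adding an independent set $I$ of vertices, each joined to a $t$-clique of $G'$. If no vertex has more than $r$ neighbours in $I$, then $1+\tau(G)\le 2k\,2^r\,(1+\tau(G'))$.*

*Proof of Theorem 1.1.* The cells of $B^t_{n,m}$ form a path $F_1,\dots,F_{n-t}$. Here $F_j=\{j,\dots,j+t\}$, except that
$$F_{m+1}=\{m,m+2,\dots,m+t+1\}.$$
Give vertex $j\le m+t$ the type $j-m \bmod (t+1)$. From $F_1$ to $F_m$, the vertices leave the cell in the order $1,2,\dots,m-1$, so the labels follow $C_1=(0,1,2,\dots,t)$.

After $F_m$, they leave in the order $m+1,m,m+2,m+3,\dots$. Each entering vertex takes the type of the departing one, and departs $t+1$ steps later. So these labels follow $C_2=(1,0,2,\dots,t)$, which differs from $C_1$ because $t\ge2$. Lemma 4.1 with $F^0=F_m$ and $N=L-1$ gives the lower bound.

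For the upper bound, deleting $1,\dots,m-1$ and then $m+1$ leaves a copy of $P^t_{n-m}$. Deleting $n,n-1,\dots,m+t+1$ instead leaves $P^t_{m+t}$. In both cases, the neighbours of each vertex form a $t$-clique at the time it is deleted. Take the shorter sequence, apply Lemma 4.3 with $r=1$ to each of its $L$ deletions, and finish with Lemma 4.2. ∎

### 4.1 Proof of Lemma 4.1

We first bound the probability that one part of the strip produces a given word. We then place the anchor where the word switches from being likely under $C_1$ to being likely under $C_2$. Finally, we show that this point is rarely close to either end.

#### 4.1.1 The walk estimate

Fix a cyclic order $C$, and let $d(i,j)\in\{0,\dots,t\}$ be the number of steps from $i$ to $j$ in $C$. For a reduced word $g=s_{j_1}\cdots s_{j_\ell}$, define its *cost*
$$D(g)=\sum_{a=2}^{\ell}d(j_{a-1},j_a).$$
Note that $D(g)\ge|g|-1$, and that $D(gh)\ge D(g)+D(h)$ when the concatenation $gh$ is reduced.

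A *$C$-walk* is a sequence $X_p=s_{i_1}^{\beta_1}\cdots s_{i_p}^{\beta_p}$, where $i_1,i_2,\dots$ follows $C$ and the $\beta$'s are independent fair bits. Put
$$S(y)=y+y^2+\dots+y^t,\qquad \Lambda(y)=\frac{1+y^{t+1}}{2y}.$$
Since $t\ge2$, there is a unique $x\in(0,1)$ with $S(x)=1$. The identity
$$1-\Lambda(y)=\frac{(1-y)(S(y)-1)}{2y}$$
shows that $\Lambda(x)=1$, and that $\Lambda(y)<1$ for $x<y<1$. We also have
$$\sum_{|g|=\ell}y^{D(g)}=(t+1)S(y)^{\ell-1}\qquad(\ell\ge1).\tag{2}$$

**Claim 4.4.** *For every $C$-walk, all $p\ge0$, $g\in W$ and $0<y\le1$,*
$$\Pr[X_p=g]\le\Lambda(y)^p\,y^{D(g)},\qquad \Pr[g\text{ is a prefix of }X_p]\le x^{|g|-1}.$$

*Proof.* Let $Y_p=X_p^{-1}g$. Put $r_p=0$ if $Y_p$ is the empty word. Otherwise let $s_j$ be its first letter, and put
$$r_p=1+d(i_{p+1},j)+D(Y_p).$$
Write $i=i_{p+1}$, so that $Y_{p+1}=s_i^{\beta_{p+1}}Y_p$. The successor $i'$ of $i$ satisfies $d(i',i)=t$, and $d(i',j)=d(i,j)-1$ for $j\ne i$. This gives three cases.

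- If $Y_p$ begins with a letter other than $s_i$, then bit 0 lowers $r_p$ by 1 and bit 1 raises it by $t$.
- If $Y_p$ begins with $s_i$, then bit 1 lowers $r_p$ by 1 and bit 0 raises it by $t$.
- If $Y_p$ is empty, then $r_{p+1}$ is 0 or $t+1$, according to the bit.

In every case, $\mathbb E[y^{r_{p+1}}\mid\beta_1,\dots,\beta_p]\le\Lambda(y)\,y^{r_p}$. Since $r_0\ge D(g)$,
$$\Pr[X_p=g]\le\mathbb E[y^{r_p}]\le\Lambda(y)^p\,y^{D(g)}.$$

For $y=x$, the sequence $x^{r_p}$ is a non-negative supermartingale. So the walk ever visits $g$ with probability at most $x^{D(g)}\le x^{|g|-1}$. As $W$ is a tree, the walk has visited every prefix of $X_p$. ∎

#### 4.1.2 Definition of the anchor

Let $d_1,D_1$ and $d_2,D_2$ be the distances and costs for $C_1$ and $C_2$. Put $\Phi=D_2-D_1$. Given a drawing, let $A=w(F^-)$, $O=w(F^0)$ and $B=w(F^+)$. For $z\in[A,B]$, define
$$H(z)=\Phi(A^{-1}z).$$
The anchor is the maximiser of $H$ closest to $A$. This rule depends only on the positions and commutes with translations.

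List the points of $[A,B]$ as $A=z_0,z_1,\dots,z_\ell=B$. Then $H$ vanishes at $z_0$ and $z_1$. For $a\ge1$, the increment $H(z_{a+1})-H(z_a)$ depends only on the two edges of the geodesic at $z_a$, and has absolute value at most $t$.

**Claim 4.5.** *If $\max H>2t$ and $\max H>H(B)+2t$, then the colouring is stable.*

*Proof.* The hypotheses imply $A\ne B$. So by Lemma 3.1, a move shifts at most one of $A$ and $B$, and only to a neighbouring point.

Suppose $B$ shifts. Then the geodesic either loses $B$, or gains a point at which $H\le H(B)+t$. All other values of $H$ are unchanged, so the anchor is unchanged.

Suppose $A$ shifts to $A'$, and let $H'$ be the new function. On $z_2,\dots,z_\ell$, the difference $H'-H$ is a constant of absolute value at most $t$. So the maximum of $H'$ over these points exceeds $t$, and is first attained at the old anchor. Every other point of $[A',B]$ is within distance 2 of $A'$, and therefore has $H'\le t$. ∎

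#### 4.1.3 Analysis of unstable colourings

Let $M$ be the median of $A,O,B$ in the tree $W$, and write
$$u=A^{-1}M,\qquad v=M^{-1}O,\qquad u'=M^{-1}B.$$
Then $A^{-1}O=uv$, $O^{-1}B=v^{-1}u'$ and $A^{-1}B=uu'$, and all three concatenations are reduced. Hence
$$H(M)=\Phi(u),\qquad H(B)\le\Phi(u)+\Phi(u')+t.$$
By Claim 4.5, an unstable colouring satisfies $H(M)\le2t$ or $H(M)\le H(B)+2t$. So it satisfies
$$\Phi(u)\le3t\qquad\text{or}\qquad\Phi(u')\ge-3t.\tag{3}$$

We now choose $y$. Put
$$\kappa(y)=\max_i\sum_{j\ne i}y^{(d_1(i,j)+d_2(i,j))/2}.$$
For each $i$, the function $d(i,\cdot)$ determines the cyclic order, so $d_1(i,\cdot)\ne d_2(i,\cdot)$. The inequality of arithmetic and geometric means is therefore strict here, and gives $\kappa(x)<S(x)=1$. Also $xS(x)=x<1$. By continuity, we can fix $y\in(x,1)$ with
$$\kappa(y)<1\qquad\text{and}\qquad xS(y)<1.\tag{4}$$

Let $\bar D=(D_1+D_2)/2$. The words of length $\ell\ge1$ contribute at most $(t+1)\kappa(y)^{\ell-1}$ to $\sum_g y^{\bar D(g)}$. So by (2) and (4), both of the following sums are finite:
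$$\Sigma_1=\sum_{g\in W}y^{\bar D(g)},\qquad \Sigma_2=\sum_{g\in W}y^{D_1(g)}x^{|g|-1}=\sum_{g\in W}y^{D_2(g)}x^{|g|-1}.$$

By Claim 2.1, $A^{-1}O$ and $O^{-1}B$ are the endpoints of independent $C_1$- and $C_2$-walks, each of length at least $N$. We bound the two events in (3) separately.

**Case 1: $\Phi(u)\le3t$.** Here $D_1(u)\ge\bar D(u)-3t/2$. For given $u$ and $v$, we need $A^{-1}O=uv$, and we need $v^{-1}$ to be a prefix of $O^{-1}B$. By Claim 4.4 and independence, this has probability at most
$$\Lambda(y)^N\,y^{D_1(u)+D_1(v)}\,x^{|v|-1}.$$
Summing over $u$ and $v$ gives at most $y^{-3t/2}\,\Sigma_1\Sigma_2\,\Lambda(y)^N$.

**Case 2: $\Phi(u')\ge-3t$.** Here $D_2(u')\ge\bar D(u')-3t/2$. For given $u'$ and $v$, we need $O^{-1}B=v^{-1}u'$, and we need $v^{-1}$ to be a prefix of $O^{-1}A$. The latter is the endpoint of a walk following the reverse of $C_1$, so Claim 4.4 applies to it. The probability is at most
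$$\Lambda(y)^N\,y^{D_2(v^{-1})+D_2(u')}\,x^{|v|-1},$$
and summing gives the same bound as in Case 1.

A random colouring is thus unstable with probability $O(\Lambda(y)^N)$. Proposition 3.2 now proves the lemma with $\lambda=1/\Lambda(y)>1$.

For $t=2$ we have $x=(\sqrt5-1)/2$, and $d_1(i,j)+d_2(i,j)=3$ for $i\ne j$. So $\kappa(y)=2y^{3/2}$. The choice $y=0.629$ satisfies (4) and gives $1/\Lambda(y)>1.007$. ∎

**Remark 4.6.** The argument breaks down for trees in two places. When $t=1$ there is only one cyclic order, and $x=1$, so no $y$ has $\Lambda(y)<1$. In that case $W$ is a line, and a drawing is essentially the height function of a 3-colouring.

## 5 A Lower Bound for Branching $t$-trees

With three long branches, the anchor can be taken to be a median. The labels may now be arbitrary, so we replace Claim 4.4 by an estimate on operator norms. On $\ell^2(W)$, define $(U_if)(z)=f(zs_i)$. Then $\Pi_i=(I+U_i)/2$ is an orthogonal projection.

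**Claim 5.1.** *Any product of the operators $\Pi_i$ that involves at least three distinct indices has norm at most $0.96$.*

*Proof.* Merge equal consecutive factors. Some three consecutive indices $i,j,l$ are then distinct, since otherwise only two indices would occur. So it suffices to bound $\|\Pi_i\Pi_j\Pi_l\|$.

The operator $U_i+U_j+U_l$ is the adjacency operator of a disjoint union of 3-regular trees, so its norm is $2\sqrt2$ [11]. For a unit vector $f$, let $f_1=\Pi_lf$, $f_2=\Pi_jf_1$ and $f_3=\Pi_if_2$. We have
$$\|(I-\Pi_l)f_2\|\le\|f_2-f_1\|,\qquad (I-\Pi_j)f_2=0,\qquad (I-\Pi_i)f_2=f_2-f_3.$$
Hence
$$1-\|f_3\|^2\ge\|f_1-f_2\|^2+\|f_2-f_3\|^2\ge\tfrac12\big\langle f_2,(3I-U_i-U_j-U_l)f_2\big\rangle\ge\tfrac{3-2\sqrt2}{2}\|f_3\|^2.$$
This gives $\|f_3\|\le0.96$. ∎

*Proof of Theorem 1.3.* Let $v_1,v_2,v_3$ attain $b=\operatorname{br}(G)$. Choose cells $F_i\ni v_i$, and let $R$ be their median in $\mathcal T$. For $\{i,j,l\}=\{1,2,3\}$, a shortest path from $v_j$ to $v_l$ meets $R$ in some vertex $\rho$. By the triangle inequality and the definition of $b$, we have $\operatorname{dist}(\rho,v_i)\ge b$.

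Scan the path in $\mathcal T$ from $R$ to $F_i$, and cut off a piece each time three distinct labels have been seen since the last cut. Let $N_i$ be the number of complete pieces.

In a complete piece, the edges before the last use at most two labels. So some vertex of a third type lies in all cells of the piece except possibly the last. Hence every vertex of its first cell is within distance 2 of some vertex of its last cell. Similarly, the cells of the remaining incomplete piece share a vertex. It follows that $b\le\operatorname{dist}(\rho,v_i)\le2N_i+2$.

Let $O=w(R)$ and $A_i=w(F_i)$. By Claim 2.1, the three words $O^{-1}A_i$ are independent. The law of $O^{-1}A_i$ is obtained from a point mass by applying the projections indexed by the labels along the path. So by Claim 5.1, each of its atoms has mass at most $0.96^{N_i}\le0.96^{b/2-1}$.

Take the anchor to be the median of $A_1,A_2,A_3$. If it is none of these three points, then they lie in different branches at the anchor. A move then shifts at most one of them, by one step, and the median is unchanged.

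So in an unstable colouring, some $A_i$ lies on $[A_j,A_l]\subseteq[O,A_j]\cup[O,A_l]$. Each of these two geodesics has at most $n$ points. By independence, a colouring is unstable with probability at most $6n\cdot0.96^{b/2-1}$. Proposition 3.2 gives $\tau\ge1.02^b/(7n^2)$.

For the upper bound, root $\mathcal T$ at the initial cell and let $h$ be its height. The vertices that created the deepest cells form an independent set, and each is joined to a $t$-clique. Removing one level at a time with Lemma 4.3 gives $\tau=O\big((2k2^\Delta)^h\big)$.

Consider a shortest path in $G$ from a vertex of the root cell to a vertex of a deepest cell. It meets each of the $h+1$ cells on the path in $\mathcal T$ between them, and every vertex lies in at most $\Delta$ cells. So $h<\Delta(\operatorname{diam}(G)+1)$, and the bound follows. ∎

*Proof of Corollary 1.4.* A triangulated polygon is a 2-tree. Let $G_n$ be a uniformly random one. Curien, Haas and Kortchemski [3] proved that $G_n$, with graph distances divided by $\sqrt n$, converges in distribution in the Gromov–Hausdorff topology to a positive multiple of the Brownian continuum random tree.

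Both $\operatorname{br}$ and $\operatorname{diam}$ are continuous in this topology. The limit is almost surely a compact real tree with a branch point, so both are positive and finite on it. Hence $\operatorname{br}(G_n)$ and $\operatorname{diam}(G_n)$ are $n^{1/2+o(1)}$ with high probability. The maximum degree of $G_n$ is $O(\log n)$ with high probability [5]. Theorem 1.3 now gives the result. ∎

## 6 Open Problems

Which bounded degree 2-trees have polynomial mixing time with four colours? Theorem 1.3 forces $\operatorname{br}(G)=O(\log n)$, and Theorem 1.1 shows that this is not sufficient. The question is open even when the cell tree is a path. For example, is the mixing time exponential for almost every such strip?

For $k=4$, the graph in Theorem 1.2 has maximum degree 4, but our example without a fixed leaf needs a vertex of degree 5. With no colours fixed, does the Glauber dynamics for 4-colourings mix in polynomial time on every graph of treewidth 2 and maximum degree 4?

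## A Fixing one leaf

*Proof of Theorem 1.2.* Let $c$ be the colour of the leaf. The states are the colourings of $P^t_n$ in which vertex 1 does not have colour $c$. Ordering the vertices as the leaf followed by $1,\dots,n$ shows that the chain is ergodic (Section 2.1).

Give vertex 1 type 0, and let $A$ and $B$ be the positions of the first and last cells. The restriction involves only the frame of the first cell. So by Claim 2.1, given that frame, $A^{-1}B$ is the endpoint of a walk of length $n-t-1$ following the order $(0,1,\dots,t)$.

Call a point $z$ *blocked* if $\phi_z(0)=c$. The point $A$ is never blocked. Let the anchor be the first blocked point of $[A,B]$, or $B$ if there is none.

Suppose some point of $[A,B]$ other than $B$ is blocked. Then the colouring is stable: a shift of $B$ keeps the first blocked point on the geodesic, and a shift of $A$ adds or removes only an unblocked point. Let $\varepsilon$ be the probability that there is no such point.

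To bound $\varepsilon$, translate $A$ to the identity and condition on its frame. Call a reduced word *clear* if none of its prefixes, including itself, is blocked. Let $g$ be clear and non-empty, with last letter $s_j$, and let $p\ne0$ be the slot of $\phi_g$ that holds $c$. Then $g$ has a reduced extension by at most three letters that is blocked:

- If $p=*$, append $s_0$. Here $j\ne0$, since otherwise the previous point would be blocked.
- If $p\notin\{*,j\}$, append $s_ps_0$.
- If $p=j$, append $s_is_ps_0$ for any type $i\ne p$.

Let $Z_\ell$ be the sum of $y^{D(g)}$ over clear words of length $\ell$. The three-letter extensions of a non-empty word multiply its weight by factors that sum to $S(y)^3$, and each factor is at least $y^{3t}$. At least one extension is not clear, so
$$Z_{\ell+3}\le\big(S(y)^3-y^{3t}\big)Z_\ell\qquad(\ell\ge1).$$
The factor is less than 1 at $y=x$, and hence for some $y\in(x,1)$. For this $y$, the sum $\sum_\ell Z_\ell$ is bounded by a constant.

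On the event defining $\varepsilon$, the word $A^{-1}B$ is either empty or a clear word followed by one letter. So Claim 4.4 gives $\varepsilon=O(\Lambda(y)^n)$.

Finally, the missing colour at a blocked point is not $c$, and the anchor is unaffected by permuting the other $k-1$ colours. So each of those colours is missing at the anchor with probability between $(1-\varepsilon)/(k-1)$ and $1/(k-1)$. Proposition 3.2 gives $\tau=\Omega(\Lambda(y)^{-n}/n)$. ∎

## B Proofs of the upper bound lemmas

### B.1 Proof of Lemma 4.2

Put $q=t+1$ and assume $n\ge2q$. Let $N$ be the least multiple of $q$ with $N\ge n+2kq$.

For any two colourings $\sigma,\eta$ of $P^t_n$, there is a colouring $z$ of $P^t_{N+n}$ that equals $\sigma$ on the first $n$ vertices and $\eta$ on the last $n$. Indeed, the labels between these two parts run through the cyclic order at least $2k$ times. Every permutation of the slots is a product of at most $2k$ transpositions $(i\ *)$, so the bits can be chosen to turn any frame into any other. Fix one such $z$ for each pair.

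We move from $\sigma$ to $\eta$ by sliding a window along $z$. For $a=0,q,\dots,N-q$ in turn, recolour the vertices $p=1,\dots,n$ in order, changing vertex $p$ from $z_{a+p}$ to $z_{a+q+p}$. Steps that change nothing are omitted. Just before the step at $p$, the state is
$$(z_{a+q+1},\dots,z_{a+q+p-1},\ z_{a+p},\dots,z_{a+n}).\tag{5}$$

This state is proper. Adjacent vertices on the same side of the break have consecutive-window colours from $z$, so they differ. If $p'<p\le p''$ and $p''-p'\le t$, then the indices $a+q+p'$ and $a+p''$ differ by an amount between 1 and $t$, so these colours differ too.

Each path has at most $nN/q=O(n^2)$ moves. Given a move and the value of $a$, the state (5) determines $z$ on the interval $[a+q+1,a+n]$, which has length $n-q\ge t$. Extending outwards one vertex at a time, each of the remaining $N+q$ vertices has two possible colours. Since $z$ determines $\sigma$ and $\eta$, each move is used at most
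$$U=(N/q)\,2^{N+q}=O(n2^n)$$
times. By Claim 2.1, $|\Omega|=k!\,2^{n-q}\ge2^n$. So (1) gives $\tau=O(n^3)$. ∎

### B.2 Proof of Lemma 4.3

Given a colouring $\sigma$ of $G'$, each vertex of $I$ independently takes one of two colours. In particular, the marginal of $\pi$ on $G'$ is uniform. For $J\subseteq I$, let $\operatorname{Var}_J f$ denote the variance over the colours of $J$, with all other colours fixed. Tensorisation of variance gives
$$\mathbb E[\operatorname{Var}_Jf]\le\sum_{v\in J}\mathbb E[\operatorname{Var}_{\{v\}}f]=\frac k2\sum_{v\in J}\mathcal E_v(f).\tag{6}$$
Let $\bar f(\sigma)=\mathbb E[f\mid\sigma]$, and let $\mathcal E'$ be the Dirichlet form of $G'$. Then
$$\operatorname{Var}(f)=\mathbb E[\operatorname{Var}_If]+\operatorname{Var}(\bar f)\le\tfrac k2\,\mathcal E(f)+\tau(G')\,\mathcal E'(\bar f).\tag{7}$$

Consider a move $\sigma\to\sigma'$ of $G'$ at a vertex $u$, and let $J$ be the set of neighbours of $u$ in $I$. The colouring $\xi$ of $I\setminus J$ has the same law under $\sigma$ and $\sigma'$. Each vertex of $J$ sees only $k-1$ colours in $\sigma$ and $\sigma'$ together, so some colouring $\zeta$ of $J$ is compatible with both.

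Under each of $\sigma$ and $\sigma'$, the colouring $\zeta$ has probability at least $2^{-r}$. So the squared difference between the value of $f$ at $\zeta$ and its mean over $J$ is at most $2^r\operatorname{Var}_Jf$. By Jensen's inequality and Cauchy–Schwarz,
$$\big(\bar f(\sigma)-\bar f(\sigma')\big)^2\le3\,\mathbb E_\xi\Big[2^r\operatorname{Var}_Jf(\sigma,\xi)+2^r\operatorname{Var}_Jf(\sigma',\xi)+\big(f(\sigma,\xi,\zeta)-f(\sigma',\xi,\zeta)\big)^2\Big].$$

Multiply by the probability of $\sigma$, divide by $2k$, and sum over the moves at $u$. Each colouring of $G'$ occurs at most once as $\sigma$ and at most once as $\sigma'$. Using (6), we obtain
$$\mathcal E'_u(\bar f)\le\tfrac32\,2^r\sum_{v\in J}\mathcal E_v(f)+3\cdot2^r\,\mathcal E_u(f).$$

Now sum over $u$. Each $v\in I$ is counted $t$ times, and $t\ge2$, so $\mathcal E'(\bar f)\le\frac32t\,2^r\mathcal E(f)$. Substituting into (7) gives
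$$\tau(G)\le \tfrac k2+\tfrac32\,t\,2^r\,\tau(G'),$$
which implies the lemma. ∎
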